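\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\Hm{\mathcal H}
\def\Fc{\mathcal F}
\def\Nc{\mathcal N}
\def\Sc{\mathcal S}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}

\begin{document}

\title{Sharp Bounds on the Nonconvexity of Constraint Sets\\ with Nearly Convex Solution Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
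Thieu and Yen asked when a nearly convex optimization problem has a nearly convex solution set. We characterize the sets $D\subset\R^n$ for which this holds for every convex objective function that is nonlinear in at most $r$ linear forms, and we determine how large $(\co D)\setminus D$ can be for such a set. It is empty if $r\ge n-2$. If $r=n-3$, it lies in countably many lines and can be nonempty. If $r\le n-4$, it can be an arc of Hausdorff dimension $n-1$. For Borel sets $D$ it has zero $(n-1)$-dimensional measure, and when $r\le n-4$ this fails for every larger gauge function. Topological dimension behaves differently: for $r\le n-3$, compact subsets of $(\co D)\setminus D$ have dimension at most $n-r-2$, and this bound is attained. The same sets $D$ are exactly those whose near convexity survives any $r+1$ affine inequality constraints without a Slater condition.

\medskip
\noindent\textbf{Keywords} Nearly convex set $\cdot$ solution set $\cdot$ Slater condition $\cdot$ lexicographic order $\cdot$ Hausdorff dimension $\cdot$ topological dimension
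\end{abstract}

\section{Introduction}\label{sect1}

Nearly convex sets go back to Minty~\cite{Minty} and to Rockafellar's work on subdifferentials~\cite{R}. Their calculus was developed by Bauschke et al.~\cite{BMW}, Moffat et al.~\cite{MMW}, and Nam et al.~\cite{NTY}. It works under a relative interior condition, without which an intersection of nearly convex sets need not be nearly convex.

Duality for nearly convex optimization problems was studied by Bo\c{t} et al.~\cite{BKW}, and near equality and near convexity of solution sets by Li and Mastroeni~\cite{LM}. Optimality conditions and sensitivity results can be found in~\cite{TY,TJQA,THHH}. Thieu and Yen~\cite{TY} proved that local solutions with finite value are global under a regularity condition, and that functional constraints preserve near convexity under a generalized Slater condition. They also gave two planar problems, with a linear and a quadratic objective function, whose solution sets are not nearly convex. Their Question~2, left open, asks for conditions that exclude this behavior.

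This paper shows how far a positive answer can go if the condition is imposed on the constraint set $D\subset\R^n$ and has to serve a whole class of objective functions. We use the convex functions that are nonlinear in at most $r$ linear forms, and we write $\Nc_r$ for the class of sets on which all of them have nearly convex solution sets. Theorem~\ref{char} characterizes $\Nc_r$. In particular, its members are exactly the geometrical constraints for which the Slater condition in \cite[Lemma~4.1]{TY} can be dropped for all systems of $r+1$ affine inequalities.

Our main results give the largest possible size of $\Delta(D)=(\co D)\setminus D$ for $D\in\Nc_r$, where $r\ge0$:
\begin{center}
\begin{tabular}{l|c|c|c}
 & topological dimension & Hausdorff dimension, & Hausdorff dimension,\\
 & of compact subsets & $D$ semialgebraic & $D$ $\sigma$-compact or arbitrary\\ \hline
$r\ge n-2$ & empty & empty & empty\\
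$r=n-3$ & $1$ & $1$ & $1$\\
$r\le n-4$ & $n-r-2$ & $n-r-2$ & $n-1$
\end{tabular}
\end{center}
Every entry is both an upper bound and attained. Thus counterexamples like those of~\cite{TY} exist on every nonconvex nearly convex set, already with a quadratic function of rank at most $n-2$. With one linear form fewer, nonconvex sets can avoid them, but the nonconvexity is confined to countably many lines. With two fewer, it can have the Hausdorff dimension of the whole boundary.

The examples are built from the lexicographic order, that is, from the semispaces of Hammer~\cite{Hammer}. The closest geometric predecessor of our upper bounds is Larman's theorem~\cite{Larman} that the relative boundaries of the proper exposed faces of a convex body form a null subset of its boundary. That theorem concerns closed sets, so we use the disintegration theorem of Caravenna and Daneri~\cite{CD} in its place. The topological bound combines a theorem of Anderson and Klee~\cite{AK} with classical dimension theory. The Anderson--Klee theorem was recently applied to the dimensions of solution sets of convex problems by Ma and Sun~\cite{MS}. We have not found the classes $\Nc_r$, or any of the bounds in the table, in the literature.

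Section~\ref{sect2} contains the basic facts on nearly convex sets. The classes $\Nc_r$ are characterized in Sect.~\ref{sect3}. Upper bounds are proved in Sect.~\ref{sect4}, and the matching examples are constructed in Sect.~\ref{sect5}. Section~\ref{sect6} concludes.

We write $\bar D$, $\inte D$, $\bd D$, $\ri D$, $\aff D$, and $\co D$ for the closure, interior, boundary, relative interior, affine hull, and convex hull of $D$. The indicator function of $D$ is $\delta_D$. The symbol $\dim$ denotes covering dimension, with $\dim\emptyset=-1$; on convex sets it is the usual dimension. The $a$-dimensional Hausdorff outer measure is $\Hm^a$, so $\Hm^0$ is the counting measure. A \emph{gauge} is a nondecreasing function $h\colon(0,\infty)\to(0,\infty)$ with $h(0+)=0$, and $\Hm^h$ is the corresponding Hausdorff measure.

\section{Nearly Convex Sets and Their Affine Sections}\label{sect2}

\begin{definition}
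(See~\cite{BMW}) A set $D\subset\R^n$ is \emph{nearly convex} if $C\subset D\subset\bar C$ for some convex set $C$. The empty set is allowed.
\end{definition}

\begin{proposition}\label{basic}
{\rm (See \cite[Lemmas~2.7 and~2.9]{BMW} and \cite[Theorem~3.2 and Corollary~4.8]{MMW})} A set $D$ is nearly convex if and only if $\ri(\co D)\subset D$. In that case:
\begin{itemize}
\item[\rm (a)] $\ri D=\ri(\co D)=\ri\bar D$, and $\co D$ is contained in the closure of $\ri D$;
\item[\rm (b)] $(x,z]\subset\ri D$ whenever $x\in D$ and $z\in\ri D$;
\item[\rm (c)] $D\cap D'$ is nearly convex if $D'$ is nearly convex and $\ri D\cap\ri D'\ne\emptyset$.
\end{itemize}
\end{proposition}

\begin{definition}
The \emph{convexity defect} of a set $D$ is $\Delta(D)=(\co D)\setminus D$.
\end{definition}

By Proposition~\ref{basic}, the defect of a nearly convex set lies in the relative boundary of its convex hull. Also, nearly convex subsets of a line are convex.

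\begin{definition}
Let $A$ be an affine set and $s\ge0$ an integer. A set $D\subset A$ has \emph{property $(P_s)$ in $A$} if $D\cap L$ is nearly convex for every affine set $L\subset A$ with $\dim L\ge\dim A-s$. If $A$ is not mentioned, then $A=\R^n$.
\end{definition}

\begin{lemma}\label{faces}
Let $D\subset\R^n$, and let $H$ be a hyperplane such that $D$ lies in one of the closed half-spaces bounded by $H$.
\begin{itemize}
\item[\rm (a)] One has $\Delta(D)\cap H=\Delta(D\cap H)$.
\item[\rm (b)] If $D$ has $(P_s)$, then it has $(P_s)$ in every affine set $A\supset D$.
\item[\rm (c)] If $D$ has $(P_s)$ with $s\ge1$, then $D\cap H$ has $(P_{s-1})$ in every affine set $A$ with $D\cap H\subset A\subset H$.
\item[\rm (d)] A set with $(P_s)$ in an affine set of dimension at most $s+1$ is convex.
\end{itemize}
\end{lemma}

\begin{proof}
A convex combination of points of $D$ with positive weights lies in $H$ only if all these points do. Hence $(\co D)\cap H=\co(D\cap H)$, which gives~(a). An affine set $L$ of codimension $j$ in $A$ can be written as $A\cap L'$ with $L'$ of codimension $j$ in $\R^n$. Then $D\cap L=D\cap L'$, and (b) follows. For~(c), note that $D\cap H$ has $(P_{s-1})$ in $H$ and apply (b) inside $H$. In~(d), the intersection of the set with each line is nearly convex, hence convex.
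\end{proof}

\section{Constraint Sets with Nearly Convex Solution Sets}\label{sect3}

\subsection{The classes $\Nc_r$}

For an integer $r\ge0$, let $\Fc_r$ be the family of functions
\begin{equation}\label{rank}
f(x)=\varphi(Px)+\langle c,x\rangle,
\end{equation}
where $P\colon\R^n\to\R^r$ is linear, $c\in\R^n$, and $\varphi\colon\R^r\to\R\cup\{+\infty\}$ is proper and convex. So $\Fc_0$ consists of the affine functions. For finite-valued $f$, the least such $r$ is the rank of $f$ in the sense of \cite[Sect.~8]{R}. The solution set of the problem $\min\{f(x)\mid x\in D\}$ is
$$\Sc(f,D)=\{x\in D\cap\dom f\mid f(x)\le f(y)\ \text{for all }y\in D\}.$$

\begin{definition}
A nonempty nearly convex set $D\subset\R^n$ belongs to $\Nc_r$ if $\Sc(f,D)$ is nearly convex for every $f\in\Fc_r$.
\end{definition}

Clearly, $\Nc_0\supset\Nc_1\supset\cdots$, and every nonempty convex set lies in all these classes.

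\begin{remark}
The objective functions have to be convex, and not just nearly convex, for this definition to be useful. Let $A\subset\R$ be any nonempty set. Put $f(x)=x_2$ if $x_2>0$, $f(x)=0$ if $x\in A\times\{0\}$, and $f(x)=+\infty$ elsewhere. Then $\epi f$ is nearly convex, while $\Sc(f,\R^2)=A\times\{0\}$.
\end{remark}

\subsection{A characterization}

\begin{lemma}\label{preimage}
If $D$ has $(P_s)$, $P\colon\R^n\to\R^s$ is linear, and $G\subset\R^s$ is convex, then the set $E=D\cap P^{-1}(G)$ is nearly convex.
\end{lemma}

\begin{proof}
Let $m\in\ri(\co E)$. We have to show that $m\in E$. Put
$$L=P^{-1}\big(\aff P(E)\big),\qquad U=P^{-1}\big(\ri(\co P(E))\big).$$
The affine set $L$ has codimension at most $s$, so $D\cap L$ is nearly convex. The set $U$ is open in $L$, and it contains $m$ by \cite[Theorem~6.6]{R}. Since $P(U)\subset G$, we have $D\cap U\subset E\subset D\cap L$.

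By Proposition~\ref{basic}(a), $m$ lies in the closure of $\ri(D\cap L)$. So $U\cap\ri(D\cap L)$ is a nonempty subset of $E$ that is open in $\aff(D\cap L)$. Therefore $\aff E=\aff(D\cap L)$, and
$$m\in\ri(\co E)\subset\ri\big(\co(D\cap L)\big)\subset D.$$
Thus $m\in D\cap U\subset E$.
\end{proof}

\begin{theorem}\label{char}
For a nonempty nearly convex set $D\subset\R^n$ and an integer $r\ge0$, the following are equivalent.
\begin{itemize}
\item[\rm (a)] $D\in\Nc_r$.
\item[\rm (b)] $\Sc(f,D)$ is nearly convex for every convex quadratic function $f$ whose Hessian has rank at most $r$.
\item[\rm (c)] The problem $\min\{\langle c,x\rangle\mid x\in D,\ g_1(x)\le0,\dots,g_r(x)\le0\}$ has a nearly convex solution set whenever $c\in\R^n$ and the $g_i$ are affine functions that are all negative at some point of $\ri D$.
\item[\rm (d)] The set $\{x\in D\mid g_1(x)\le0,\dots,g_{r+1}(x)\le0\}$ is nearly convex for arbitrary affine functions $g_1,\dots,g_{r+1}$.
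\item[\rm (e)] $D$ has property $(P_{r+1})$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (e), and let $f$ be given by~\eqref{rank}. If $\Sc(f,D)\neq\emptyset$ and $v$ is the optimal value, then
$$\Sc(f,D)=\big\{x\in D\mid (Px,\langle c,x\rangle)\in G\big\},\qquad G=\{(y,\tau)\in\R^r\times\R\mid\varphi(y)+\tau\le v\}.$$
So Lemma~\ref{preimage} yields (a). With a translated orthant as $G$, it also yields~(d). Assertions (b) and (c) are special cases of (a); for~(c), let $\varphi$ be the indicator function of a translated orthant.

It remains to derive (e) from each of (b), (c), and (d). Let $L$ be an affine set of codimension at most $r+1$ that meets $D$. If $L$ meets $\ri D$, then $D\cap L$ is nearly convex by Proposition~\ref{basic}(c). Otherwise, \cite[Theorem~11.2]{R} gives an affine function $\ell_0$ that vanishes on $L$ and is positive on $\ri D$. Then $\ell_0\ge0$ on $D$. Choose affine functions $\ell_1,\dots,\ell_r$, possibly zero, with
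$$L=\{x\mid\ell_0(x)=\ell_1(x)=\dots=\ell_r(x)=0\}.$$
After adding multiples of $\ell_0$, we may assume that all $\ell_i$ are positive at a fixed point of $\ri D$. Now $D\cap L$ coincides with each of the following sets:
\begin{itemize}
\item the set of minimizers of $\ell_0+\ell_1^2+\dots+\ell_r^2$ on $D$;
\item the set of minimizers of $\ell_0+\ell_1+\dots+\ell_r$ on $\{x\in D\mid\ell_i(x)\ge0,\ i=1,\dots,r\}$;
\item the set $\{x\in D\mid\ell_i(x)\ge0,\ i=1,\dots,r,\ \ (\ell_0+\ell_1+\dots+\ell_r)(x)\le0\}$.
\end{itemize}
These are nearly convex under (b), (c), and (d), respectively.
\end{proof}

\subsection{Local solutions and global solutions}

In \cite[Theorem~3.2]{TY}, local solutions are shown to be global provided that $\ri D\cap\ri(\dom f)\ne\emptyset$. On sets from $\Nc_r$, this condition is not needed for functions from $\Fc_{r+1}$.

\begin{proposition}\label{local}
If $D\in\Nc_r$ and $f\in\Fc_{r+1}$, then every local minimizer $\bar x$ of $f$ on $D$ with $f(\bar x)\in\R$ is a global minimizer.
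\end{proposition}

\begin{proof}
Write $f$ as in~\eqref{rank} with $P\colon\R^n\to\R^{r+1}$. Suppose that $f(y)<f(\bar x)$ for some $y\in D$. Put $u=(\bar x+y)/2$ and $L=P^{-1}(\aff\{P\bar x,Py\})$. By Theorem~\ref{char}, $D\cap L$ is nearly convex, so $u$ lies in the closure of $\ri(D\cap L)$. The function $\varphi$ is finite on $[P\bar x,Py]$, and $Pu$ is a relative interior point of this segment. Hence $f|_L$ is continuous at $u$. As $f(u)<f(\bar x)$, there is $z\in\ri(D\cap L)$ with $f(z)<f(\bar x)$. Then $(\bar x,z]\subset D$ and $f<f(\bar x)$ on $(\bar x,z]$, a contradiction.
\end{proof}

\section{Upper Bounds for the Convexity Defect}\label{sect4}

Theorem~\ref{char} leads to the main question of the paper.

\medskip
\noindent\textbf{Question.} \emph{How far from being convex can a set $D\in\Nc_r$ be?}

\subsection{Some auxiliary facts}

We use three known results. A compact metric space of dimension $M\ge1$ is called a \emph{Cantor manifold} if no subset of dimension at most $M-2$ disconnects it.

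\begin{proposition}\label{cantor}
{\rm (See \cite[Chapter~VI]{HW})} Every compact metric space of finite dimension $M\ge1$ contains an $M$-dimensional Cantor manifold.
\end{proposition}

\begin{proposition}\label{AKthm}
{\rm (See \cite{AK} and \cite[Sect.~2.2]{Schneider})} Let $K\subset\R^n$ be a compact convex set with interior points, and let $0\le e\le n-1$. The points of $\bd K$ at which the normal cone has dimension at least $e+1$ form a set of $\sigma$-finite $\Hm^{n-1-e}$-measure.
\end{proposition}

For a convex function $g\colon\R^d\to\R$ and $y\in\R^d$, let $F_y$ be the convex set of points where $g$ is differentiable with gradient $y$. Caravenna and Daneri proved that the conditional measures of Lebesgue measure on the sets $F_y$ are equivalent to the Hausdorff measures of the corresponding dimensions. We need only the following consequence.

\begin{proposition}\label{CDthm}
{\rm (See \cite{CD})} If a Borel set $Z\subset\R^d$ satisfies $\Hm^{\dim F_y}(Z\cap F_y)=0$ whenever $F_y\ne\emptyset$, then $Z$ has Lebesgue measure zero.
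\end{proposition}

The next lemma is a variant of Va\u{\i}n\v{s}te\u{\i}n's theorem on dimension-lowering mappings (see~\cite{Engelking}). We prove it by Szpilrajn's slicing argument.

\begin{lemma}\label{fibres}
Let $Z$ be a finite-dimensional compact metric space, $\pi\colon Z\to\R^n$ a continuous mapping, and $N\ge-1$ an integer. Put $E_i=\{u\mid\dim\pi^{-1}(u)\ge i\}$. If $\Hm^{N+1-i}(E_i)=0$ for $i=0,\dots,N+1$, then $\dim Z\le N$.
\end{lemma}

\begin{proof}
We use induction on $N$. For $N=-1$, the set $E_0=\pi(Z)$ is empty, and so is $Z$. Let $N\ge0$, and suppose that $M:=\dim Z\ge N+1$. Take an $M$-dimensional Cantor manifold $Z'\subset Z$. Since $E_{N+1}=\emptyset$, the set $\pi(Z')$ contains two distinct points $a$ and $b$.

Let $S_\rho$ be the sphere with center $a$ and radius $\rho$. If $\Hm^{p+1}(E)=0$ with $p\ge0$, then $\Hm^p(E\cap S_\rho)=0$ for almost all $\rho$ (see \cite[Chapter~VII]{HW}). So there is $\rho\in(0,\|a-b\|)$ such that $\Hm^{N-i}(E_i\cap S_\rho)=0$ for $i=0,\dots,N$. By the induction hypothesis, $Z'\cap\pi^{-1}(S_\rho)$ has dimension at most $N-1\le M-2$. But this set disconnects $Z'$, which is impossible.
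\end{proof}

For a compact convex set $K$ with $0\in\inte K$, let $K^\circ=\{u\mid\langle u,x\rangle\le1\ \text{for all }x\in K\}$ be its polar. The following proof uses an approximate selection in the manner of Cellina~\cite{Cellina}.

\begin{lemma}\label{lift}
Let $K\subset\R^n$ be a compact convex set with $0\in\inte K$, and let $X\subset\bd K$ be nonempty and compact. Then the compact set
\begin{equation}\label{Z}
Z=\{(x,u)\in X\times K^\circ\mid\langle u,x\rangle=1\}
\end{equation}
satisfies $\dim X\le\dim Z$.
\end{lemma}

\begin{proof}
Put $M=\dim Z$ and fix $\varepsilon>0$. Cover $Z$ by finitely many nonempty relatively open sets $U_j$ of diameter less than $\varepsilon$, with no point in more than $M+1$ of them. The sets
$$O_j=\big\{p\in\R^{2n}\mid d(p,U_j)<\min\{\varepsilon,\,d(p,Z\setminus U_j)\}\big\}$$
are open, cover $Z$, and have diameter at most $3\varepsilon$. If $p\in O_j$, then every point of $Z$ nearest to $p$ lies in $U_j$. So no point belongs to more than $M+1$ of the sets $O_j$. By compactness, there is $\eta>0$ such that $\bigcup_jO_j$ contains all $(x,u)\in X\times K^\circ$ with $\langle u,x\rangle\ge1-\eta$.

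Each $x\in X$ has some $u$ with $(x,u)\in Z$. Hence there are $u_1,\dots,u_q\in K^\circ$ such that the relatively open sets $\{x\in X\mid\langle u_k,x\rangle>1-\eta\}$ cover $X$. Let $\{\lambda_k\}$ be a subordinate partition of unity, and put $\sigma(x)=\sum_k\lambda_k(x)u_k$. Then $\sigma$ is continuous, $\sigma(x)\in K^\circ$, and $\langle\sigma(x),x\rangle\ge1-\eta$. So the sets $\{x\in X\mid(x,\sigma(x))\in O_j\}$ form an open cover of $X$ with diameters at most $3\varepsilon$, and no point lies in more than $M+1$ of them. As $\varepsilon$ is arbitrary, $\dim X\le M$.
\end{proof}

\subsection{Topological dimension}

No measurability assumption on $D$ is made in the next theorem.

\begin{theorem}\label{top}
If $D\in\Nc_r$ and $r\ge n-2$, then $D$ is convex. If $D\in\Nc_r$ and $r\le n-3$, then every compact set $X\subset\Delta(D)$ satisfies
$$\dim X\le n-r-2.$$
If, in addition, $D$ is semialgebraic, then $\Delta(D)$ has Hausdorff dimension at most $n-r-2$.
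\end{theorem}

\begin{proof}
The first assertion follows from Theorem~\ref{char} and Lemma~\ref{faces}(d). The second is the case $s=r+1$ of the following claim.

\smallskip
\noindent{\sc Claim.} \emph{If $D\subset\R^n$ has $(P_s)$ and $X\subset\Delta(D)$ is nonempty and compact, then $\dim X\le n-1-s$.}
\smallskip

We use induction on $n$. If $s\ge n-1$, then $D$ is convex and there is no such $X$. So let $s\le n-2$. If $\aff D\ne\R^n$, apply Lemma~\ref{faces}(b) and the induction hypothesis in $\aff D$. We may therefore assume that $0\in\inte D$.

Let $K$ be the intersection of $\bar D$ with a closed ball centered at $0$ whose interior contains $X$. Then $X\subset\bd K$. Define $Z$ by~\eqref{Z}, and let $\pi(x,u)=u$. For $u\in\bd K^\circ$, put
$$H_u=\{x\mid\langle u,x\rangle=1\},\qquad F(u)=K\cap H_u.$$
The fiber $\pi^{-1}(u)$ is homeomorphic to $X\cap F(u)$.

Fix $u\in\pi(Z)$. The hyperplane $H_u$ supports $K$ at a point near which $K$ and $\bar D$ coincide. Hence $H_u$ supports $\bar D$, and $\aff(\bar D\cap H_u)=\aff F(u)$. We assert that
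\begin{equation}\label{fibrebound}
\dim\big(X\cap F(u)\big)\le\dim F(u)-s.
\end{equation}
This is trivial for $s=0$. For $s\ge1$, Lemma~\ref{faces} shows that $X\cap F(u)\subset\Delta(D\cap H_u)$ and that $D\cap H_u$ has $(P_{s-1})$ in $\aff F(u)$. So~\eqref{fibrebound} follows from the induction hypothesis.

Put $Y_e=\{u\in\bd K^\circ\mid\dim F(u)\ge e\}$. The normal cone to $K^\circ$ at $u$ is generated by $F(u)$, so it has dimension $\dim F(u)+1$. By Proposition~\ref{AKthm}, $\Hm^{n-e}(Y_e)=0$ for $0\le e\le n-1$. This also holds for $e=n$, because $Y_n=\emptyset$. By~\eqref{fibrebound}, the sets $E_i$ of Lemma~\ref{fibres} satisfy $E_i\subset Y_{i+s}$. Thus
$$\Hm^{n-s-i}(E_i)=0\qquad(i=0,\dots,n-s).$$
Lemma~\ref{fibres} gives $\dim Z\le n-1-s$, and Lemma~\ref{lift} completes the proof of the claim.

Finally, if $D$ is semialgebraic, then so is $\Delta(D)$. It is then a finite union of smooth manifolds diffeomorphic to open cubes (see \cite[Chapter~2]{BCR}). Each of them contains a compact cube of the same dimension, so this dimension is at most $n-r-2$.
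\end{proof}

\subsection{Metric bounds}

\begin{theorem}\label{lines}
If $n\ge3$ and $D\in\Nc_{n-3}$, then $\Delta(D)$ is contained in a countable union of lines.
\end{theorem}

\begin{proof}
We show by induction on $n\ge2$ that the conclusion holds for every $D\subset\R^n$ with $(P_{n-2})$. If $D$ lies in a hyperplane, then it is convex by Lemma~\ref{faces}(b),(d). So assume that $\inte D\neq\emptyset$.

Each point of $\Delta(D)$ lies in a supporting hyperplane $H$ of $\bar D$, and $D\cap H$ is nonconvex by Lemma~\ref{faces}(a). This forces $\dim(\bar D\cap H)=n-1$. For $n=2$ that is obvious. For $n\ge3$, the set $D\cap H$ has $(P_{n-3})$ in $\aff(\bar D\cap H)$, so it would be convex if this affine set had dimension at most $n-2$.

There are only countably many such hyperplanes, since the sets $\ri(\bar D\cap H)$ are pairwise disjoint and open in $\bd\bar D$. If $n=2$, the hyperplanes are lines and we are done. If $n\ge3$, apply the induction hypothesis to each set $D\cap H$, which has $(P_{n-3})$ in $H$.
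\end{proof}

\begin{theorem}\label{null}
If $D\in\Nc_0$ is a Borel set, then $\Hm^{n-1}(\Delta(D))=0$.
\end{theorem}

\begin{proof}
For $n\le2$ the set $D$ is convex. If $\inte D=\emptyset$, then $\Delta(D)$ lies in the relative boundary of a convex set of dimension at most $n-1$, which is $\Hm^{n-1}$-null. So assume that $n\geq 3$ and $\inte D\ne\emptyset$.

By Carath\'eodory's theorem, $\co D$ is a continuous image of a Borel set. Hence $\Delta(D)$ is an analytic subset of $\bd\bar D$, on which $\Hm^{n-1}$ is locally finite. It therefore suffices to prove $\Hm^{n-1}(X)=0$ for compact sets $X\subset\Delta(D)$. After splitting $X$ into finitely many pieces and rotating the coordinates, we may assume that $\bar D$ coincides near $X$ with the epigraph of a convex function $g\colon\R^{n-1}\to\R$. Let $Z$ be the projection of $X$ to $\R^{n-1}$.

Suppose that $z\in Z\cap F_y$. Let $H$ be the tangent hyperplane to the graph of $g$ over $z$. It supports $\bar D$. Let $C$ be the projection of $H\cap\epi g$, and put $e=\dim C=\dim(\bar D\cap H)$. A subgradient of $g$ at a point of $\ri C$ is a subgradient at every point of $C$, in particular at $z$, so it equals $y$. Thus $\ri C\subset F_y\subset C$ and $\dim F_y=e$.

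Now $Z\cap F_y$ lies in the projection of $\Delta(D)\cap H=\Delta(D\cap H)$. The set $D\cap H$ is nearly convex by Theorem~\ref{char}. So $\Delta(D\cap H)$ is contained in the relative boundary of a convex set of dimension at most $e$, and hence $\Hm^e(Z\cap F_y)=0$. By Proposition~\ref{CDthm}, $Z$ is Lebesgue null. Since $g$ is locally Lipschitz, $\Hm^{n-1}(X)=0$.
\end{proof}

\section{Sharpness of the Bounds}\label{sect5}

\subsection{Lexicographic extensions}

For $z\in\R^k$, write $z\succ0$ if $z\neq0$ and the last nonzero coordinate of $z$ is positive. For $1\le j<n$ and $A\subset\R^j$, define
$$\Lambda_n(A)=(A\times\{0\})\cup\Pi,\qquad\Pi=\{(y,z)\in\R^j\times\R^{n-j}\mid z\succ0\}.$$

\begin{lemma}\label{lex}
One has $\Delta(\Lambda_n(A))=\Delta(A)\times\{0\}$. Moreover, $\Lambda_n(A)\cap L$ is nearly convex for every affine set $L$ not contained in $W=\R^j\times\{0\}$.
\end{lemma}

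\begin{proof}
The set $\Pi$ is convex, and a convex combination of points of $W\cup\Pi$ lies in $\Pi$ as soon as some point of $\Pi$ has positive weight. This gives the formula for the defect.

If $L$ misses $W$, then $\Lambda_n(A)\cap L=\Pi\cap L$ is convex. Otherwise, $L$ has a direction vector $w\notin W$. Changing its sign if necessary, we get $w\in\Pi$. Every $p\in L\cap W$ is the limit of the points $p+tw\in\Pi\cap L$ as $t\downarrow0$. So $\Lambda_n(A)\cap L$ lies between the convex set $\Pi\cap L$ and its closure.
\end{proof}

\begin{theorem}\label{sharp1}
Let $0\le r\le n-3$ and $j=n-r-2$. For every nonempty set $A\subset\R^j$, the set $D=\Lambda_n(A)$ belongs to $\Nc_r$, while the convex quadratic function
$$f(x)=x_n+x_{j+1}^2+\dots+x_{n-1}^2$$
of rank $r+1$ has $\Sc(f,D)=A\times\{0\}$. Consequently,
$$\Nc_0\supsetneq\Nc_1\supsetneq\dots\supsetneq\Nc_{n-2}=\{\text{nonempty convex sets}\}.$$
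There is a semialgebraic set $D\in\Nc_r$ with $\Delta(D)=[0,1]^{n-r-2}\times\{0\}$.
\end{theorem}

\begin{proof}
An affine set of codimension at most $r+1$ has dimension greater than $j$. So $D$ has $(P_{r+1})$ by Lemma~\ref{lex}, and $D\in\Nc_r$ by Theorem~\ref{char}. Since $x_n\ge0$ on $D$, we have $f\ge0$ on $D$, with equality exactly on $A\times\{0\}$. If $A$ has two points, then $D\notin\Nc_{r+1}$. For the last assertion, take $A=\R^j\setminus[0,1]^j$.
\end{proof}

So Theorem~\ref{top} is sharp. The next two examples do the same for Theorem~\ref{lines} and Proposition~\ref{local}.

\begin{example}
Let $n\ge3$ and $V=\{(k,k^2)\mid k\in\mathbb Z\}$. The set $A=V\cup\inte(\co V)\subset\R^2$ is nearly convex, so $\Lambda_n(A)\in\Nc_{n-3}$ by Lemma~\ref{lex} and Theorem~\ref{char}. Its defect consists of the open edges of a polygon with infinitely many sides. Hence finitely many lines do not suffice in Theorem~\ref{lines}.
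\end{example}

\begin{example}
In Theorem~\ref{sharp1}, take $A=\{0,e_1\}$, where $e_1$ is the first unit vector of $\R^j$. The function $f(x)=x_1+\delta_W(x)$ belongs to $\Fc_{r+2}$, and $(e_1,0)$ is a local non-global minimizer of $f$ on $\Lambda_n(A)\in\Nc_r$. So, for $r\le n-3$, the family $\Fc_{r+1}$ in Proposition~\ref{local} cannot be replaced by $\Fc_{r+2}$.
\end{example}

\subsection{Defects of full Hausdorff dimension}

Let $n\ge4$. We place a translate of one lexicographic example in each face of a parabolic cylinder. Since different faces are translated independently, the graph of an arbitrary function can be made the defect.

Write $x=(y,t,\tau)\in\R^{n-2}\times\R\times\R$, and put
$$O=\{(y,t,\tau)\mid\tau>t^2\},\qquad B=\Lambda_{n-2}(\R\setminus\{0\})\subset\R^{n-2}.$$
By Lemma~\ref{lex}, $\Delta(B)=\{0\}$, and every section of $B$ by an affine set of dimension at least two is nearly convex. For $T\subset\R$ and $\psi\colon T\to\R^{n-2}$, define
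$$D_\psi=O\cup\{(\psi(t)+b,\,t,\,t^2)\mid t\in T,\ b\in B\}.$$

\begin{lemma}\label{graph}
For every function $\psi\colon T\to\R^{n-2}$, one has $D_\psi\in\Nc_{n-4}$ and
$$\Delta(D_\psi)=\{(\psi(t),t,t^2)\mid t\in T\}.$$
\end{lemma}

\begin{proof}
Since $O\subset D_\psi\subset\bar O$, the set $D_\psi$ is nearly convex with interior $O$. The boundary of $O$ is the union of the affine sets $G_t=\R^{n-2}\times\{(t,t^2)\}$. At each point of $G_t$, the set $\bar O$ has the same unique supporting hyperplane $H_t$, and $H_t\cap\bar O=G_t$. The set $D_\psi\cap H_t$ is a translate of $B\times\{(0,0)\}$ if $t\in T$, and it is empty otherwise. So the formula for the defect follows from Lemma~\ref{faces}(a).

By Theorem~\ref{char}, it remains to check that $D_\psi\cap L$ is nearly convex for every affine set $L$ with $\dim L\ge3$ that meets $D_\psi$. If $L$ meets $O$, use Proposition~\ref{basic}(c). Otherwise, $L$ meets some $G_t$ with $t\in T$, and $L\subset H_t$ by \cite[Theorem~11.2]{R}. Since $G_t$ is a hyperplane in $H_t$, we get $\dim(L\cap G_t)\ge2$. Thus $D_\psi\cap L$ is a copy of a section of $B$ by an affine set of dimension at least two, and it is nearly convex.
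\end{proof}

Continuous functions whose graphs have maximal Hausdorff dimension are well known. We include a short mass distribution argument that treats an arbitrary gauge.

\begin{lemma}\label{gauge}
Let $d\ge2$, and let $h$ be a gauge with $h(\rho)/\rho^d\to\infty$ as $\rho\downarrow0$. There is a continuous function $\psi\colon[0,1]\to\R^{d-1}$ whose graph does not have $\sigma$-finite $\Hm^h$-measure.
\end{lemma}

\begin{proof}
The numbers $\omega(m)=\inf\{h(\rho)/\rho^d\mid0<\rho\le2^{-m}\}$ are nondecreasing and tend to infinity. Choose positive integers $q_1<q_2<\cdots$ with $\omega(q_k)\ge4^k$, and let $\kappa(m)$ be the number of indices $k$ with $q_k\le m$. Then $2^{\kappa(m)}/\omega(m)\to0$.

Put $p=d-1$, and let $\varepsilon_1(t),\varepsilon_2(t),\dots$ be the binary digits of $t\in[0,1)$. Define a Borel mapping $\chi=(\chi_1,\dots,\chi_p)$ by
$$\chi_l(t)=\sum_{i\ge1}\varepsilon_{q_{(i-1)p+l}}(t)\,2^{-i}\qquad(l=1,\dots,p).$$
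Let $\mu$ be the image of Lebesgue measure on $[0,1)$ under $t\mapsto(\chi(t),t)$. It has no atoms.

Outside a null set of $t$, none of these digit sequences is eventually constant. So requiring $(\chi(t),t)$ to lie in a given half-open dyadic cube of side $2^{-m}$ prescribes the digits of $t$ at the positions $1,\dots,m$ and $q_1,\dots,q_{pm}$. These are at least $dm-\kappa(m)$ different positions. Hence the cube has $\mu$-measure at most $2^{-dm+\kappa(m)}$.

A set $E$ of diameter $\rho\in(2^{-m-1},2^{-m}]$ meets at most $2^d$ such cubes. Its outer $\mu$-measure is therefore at most
$$4^d\,2^{\kappa(m)}\rho^d\le4^d\,\frac{2^{\kappa(m)}}{\omega(m)}\,h(\rho).$$
The coefficient of $h(\rho)$ tends to zero. It follows that every set of finite, and hence every set of $\sigma$-finite, $\Hm^h$-measure is $\mu$-null.

By the theorems of Lusin and Tietze, some continuous $\psi\colon[0,1]\to\R^p$ agrees with $\chi$ on a set of measure at least $1/2$. The graph $\{(\psi(t),t)\mid t\in[0,1]\}$ has $\mu$-measure at least $1/2$, which proves the lemma.
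\end{proof}

\begin{theorem}\label{sharp2}
Let $0\le r\le n-4$.
\begin{itemize}
\item[\rm (a)] For every gauge $h$ with $h(\rho)/\rho^{n-1}\to\infty$ as $\rho\downarrow0$, there is a $\sigma$-compact set $D\in\Nc_r$ such that $\Delta(D)$ is an arc that does not have $\sigma$-finite $\Hm^h$-measure. In particular, $\Delta(D)$ can be an arc of Hausdorff dimension $n-1$.
\item[\rm (b)] There is a set $D\in\Nc_r$ with $\Hm^{n-1}(\Delta(D))=+\infty$. Thus the Borel assumption in Theorem~\ref{null} cannot be omitted when $n\ge4$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{graph}, $D_\psi\in\Nc_{n-4}\subset\Nc_r$. Deleting the last coordinate maps $\Delta(D_\psi)$ onto the graph of $\psi$ in $\R^{n-1}$ without increasing distances.

(a) Take $\psi$ from Lemma~\ref{gauge} with $d=n-1$. Then $\Delta(D_\psi)$ is an arc, and it cannot have $\sigma$-finite $\Hm^h$-measure because its projection does not. The set $D_\psi$ is the union of an open set and a continuous image of the $\sigma$-compact set $[0,1]\times B$, so it is $\sigma$-compact. The gauge $h(\rho)=\rho^{n-1}\log(e+1/\rho)$ gives Hausdorff dimension $n-1$.

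(b) We use a transfinite construction of Sierpi\'nski's type. Enumerate the compact subsets of $\R^{n-2}\times\R$ of positive Lebesgue measure as $K_\alpha$, $\alpha<\mathfrak c$. The projection of each $K_\alpha$ to the $t$-axis is compact and has positive measure, so it has cardinality $\mathfrak c$. Hence we can choose points $(y_\alpha,t_\alpha)\in K_\alpha$ recursively with pairwise distinct $t_\alpha$. Put $\psi(t_\alpha)=y_\alpha$. The complement of the graph of $\psi$ contains no compact set of positive measure, so the graph has infinite outer measure in $\R^{n-1}$. Therefore $\Hm^{n-1}(\Delta(D_\psi))=+\infty$.
\end{proof}

\begin{remark}
The paper~\cite{TY} compares near convexity with Ho's notion~\cite{Ho}, which requires that any $x\in D$ be a limit of points of $D\cap(x,y)$ for every other point $y\in D$. The sets $D_\psi$ are nearly convex in both senses. Indeed, a segment with endpoints in $D_\psi$ that contains a point of $\Delta(D_\psi)$ lies in a single set $G_t$, and $G_t$ contains only one such point. So Theorem~\ref{sharp2} remains valid if Ho's condition is imposed as well.
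\end{remark}

\section{Concluding Remarks}\label{sect6}

We have answered Question~2 of~\cite{TY} in its uniform form, in which one constraint set has to serve all objective functions from $\Fc_r$. We have not treated the characterization of near convexity of the solution set for a single problem with a nearly convex objective function.

For $n\ge2$, a positive answer for all convex objective functions, or just for the quadratic ones of rank at most $n-2$, holds only on convex constraint sets. By Theorem~\ref{char}, the same is true for removing the Slater condition from all systems of $n-1$ affine inequalities. Below these thresholds nonconvex sets do qualify. The largest topological dimension of a compact part of their defect grows by one each time $r$ decreases by one, whereas the largest Hausdorff dimension jumps from $1$ to $n-1$ between $r=n-3$ and $r=n-4$.

\begin{thebibliography}{99}

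\bibitem{AK} Anderson, R.D., Klee, V.L.: Convex functions and upper semi-continuous collections, Duke Math. J. 19, 349--357 (1952)

\bibitem{BMW} Bauschke, H.H., Moffat, S.M., Wang, X.: Near equality, near convexity, sums of maximally monotone operators, and averages of firmly nonexpansive mappings, Math. Program. 139, 55--70 (2013)

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry, Springer, Berlin (1998)

\bibitem{BKW} Bo\c{t}, R.I., Kassay, G., Wanka, G.: Duality for almost convex optimization problems via the perturbation approach, J. Global Optim. 42, 385--399 (2008)

\bibitem{CD} Caravenna, L., Daneri, S.: The disintegration of the Lebesgue measure on the faces of a convex function, J. Funct. Anal. 258, 3604--3661 (2010)

\bibitem{Cellina} Cellina, A.: Approximation of set valued functions and fixed point theorems, Ann. Mat. Pura Appl. 82, 17--24 (1969)

\bibitem{Engelking} Engelking, R.: Dimension Theory, North-Holland, Amsterdam (1978)

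\bibitem{Hammer} Hammer, P.C.: Maximal convex sets, Duke Math. J. 22, 103--106 (1955)

\bibitem{Ho} Ho, Q.: Necessary and sufficient KKT optimality conditions in non-convex optimization, Optim. Lett. 11, 41--46 (2017)

\bibitem{HW} Hurewicz, W., Wallman, H.: Dimension Theory, Princeton University Press, Princeton (1941)

\bibitem{Larman} Larman, D.G.: On a conjecture of Klee and Martin for convex bodies, Proc. London Math. Soc. (3) 23, 668--682 (1971)

\bibitem{LM} Li, J., Mastroeni, G.: Near equality and almost convexity of functions with applications to optimization and error bounds, J. Convex Anal. 26, 785--822 (2019)

\bibitem{MS} Ma, J., Sun, D.: Solution set dimensions in convex optimization and primal-polar facial signatures, arXiv:2610.16901 (2026)

\bibitem{Minty} Minty, G.J.: On the maximal domain of a ``monotone'' function, Michigan Math. J. 8, 135--137 (1961)

\bibitem{MMW} Moffat, S.M., Moursi, W.M., Wang, X.: Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions, Math. Program. 160, 193--223 (2016)

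\bibitem{NTY} Nam, N.M., Thieu, N.N., Yen, N.D.: Near convexity and generalized differentiation, J. Convex Anal. 32, 605--630 (2025)

\bibitem{R} Rockafellar, R.T.: Convex Analysis, Princeton University Press, Princeton (1970)

\bibitem{Schneider} Schneider, R.: Convex Bodies: The Brunn--Minkowski Theory, 2nd edn., Cambridge University Press, Cambridge (2014)

\bibitem{TY} Thieu, N.N., Yen, N.D.: Optimization problems with nearly convex objective functions and nearly convex constraint sets, arXiv:2602.09560 (2026)

\bibitem{THHH} Tuyen, N.V., Huyen, L.T.T., Hung, N.H., Hao, N.V.: Refined results on optimality conditions and sensitivity analysis in parametric nearly convex minimax programming, arXiv:2612.48292

\bibitem{TJQA} Tuyen, N.V., Jiao, L., Quan, V.H., An, D.T.V.: Approximate optimality conditions and sensitivity analysis in nearly convex optimization, arXiv:2410.04710 (2024)

\end{thebibliography}
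\end{document}
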